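# Decision Trees: Practical Algorithms Are Nearly Optimal for Noise-Stable Unate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiat and Pechyony conjectured that impurity-based algorithms such as CART build nearly optimal decision trees for all unate functions. Blanc, Lange and Tan refuted this and asked for broad classes on which the greedy tree is only polynomially larger than the best one.

We show that noise stability is the property needed. For a noise-stable unate target, the greedy tree matches the error of any other tree, up to any fixed $\epsilon$, with height larger by a constant factor and size larger by a constant power. This holds for the usual algorithm with a depth bound, run on a finite sample with noisy labels. It extends to independent real-valued attributes.

We also prove that noise stability is necessary once the class is enlarged by one simple operation, and that the exponential dependence of our constant on the noise parameter is unavoidable. The main tool is a version of the Benjamini–Kalai–Schramm theorem in which each variable is weighted by the probability that a tree tests it.

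## 1 Introduction

The decision trees used in practice are grown by a rule that goes back to CART ([7]) and to Quinlan's algorithms ([22]): at every node, make the split of largest purity gain. The gain is measured by an impurity function, usually the Gini index or the entropy. These *impurity-based* algorithms never revise a split, so the basic question is how much larger their tree can be than the best one.

Fiat and Pechyony ([12]) showed that under the uniform distribution nothing is lost for linear threshold functions (LTFs) and read-once DNF. They conjectured that the height is minimal, and the size close to minimal, for every unate function. Blanc, Lange and Tan disproved this ([2]). They then showed that matching the error of the best tree with $s$ leaves takes $s^{\tilde\Theta(\log s)}$ leaves in the worst case, and asked whether broad and natural subclasses admit a polynomial bound ([3]). We answer this question.

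Let $\eta(x)$ be the probability that the input $x$ has label 1, and let $\mathrm{err}(T)$ be the misclassification probability of a tree $T$. The *noise sensitivity* of $f:\{-1,1\}^n\to[0,1]$ is $\mathrm{NS}_\delta(f)=\mathbb E|f(x)-f(x')|$, where $x$ is uniform and $x'$ is obtained by flipping each bit independently with probability $\delta$. A class is *noise stable* if the supremum of $\mathrm{NS}_\delta$ over it tends to 0 with $\delta$. Let $T_d$ be the tree that an impurity-based algorithm grows to depth $d$ from independent examples. Our main result follows.

**Theorem 1** *Let $x$ be uniform on $\{-1,1\}^n$ and let $\eta$ be arbitrary. Let $f:\{-1,1\}^n\to[0,1]$ be unate, and put $\alpha=\mathbb E(\eta-f)^2$. Let $H\ge1$ and $0<\delta<\frac12$, and let $T^*$ be any tree with at most $2^H$ leaves or with average depth at most $H$. Given at least $C\,2^d d^6\ln\frac{2n}{\beta}$ examples, where $C$ is an absolute constant, with probability at least $1-\beta$,*

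$$\mathrm{err}(T_d)\le \mathrm{err}(T^*)+2\,\mathrm{NS}_\delta(f)+4\Big(\frac Hd+\alpha\Big)^{\delta/4}.\tag{1}$$

Suppose that $\eta$ itself is unate, as it is for a unate concept with or without random classification noise, and that $\mathrm{NS}_\delta(\eta)\le\epsilon$. Put $K=(4/\epsilon)^{4/\delta}$. Then depth $\lceil KH\rceil$ gives error at most $\mathrm{err}(T^*)+3\epsilon$. If $T^*$ has $s$ leaves, the greedy tree needs at most $2s^K$ leaves. Through $\alpha$, the bound also tolerates arbitrary label noise at a small rate independent of $n$ and $s$.

**Theorem 2** *Theorem 1 holds for every product distribution on $\mathbb R^n$, with splits $x_i\le t$, if $\mathrm{NS}_\delta(f)$ is replaced by the Gaussian noise sensitivity $\mathrm{GNS}_\delta(f)$ defined in Section 6.*

Noise-stable classes include LTFs ([21]), functions of boundedly many LTFs, and polynomial threshold functions of bounded degree ([9]). Intersections of $k$ LTFs have $\mathrm{NS}_\delta=O(\sqrt{\delta\log k})$ ([13]). Theorem 1 gives polynomial size for the unate members of all these classes. For standard normal or uniform attributes, Theorem 2 does so for every unate $\eta$ with bounded Euclidean Lipschitz constant.

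Noise stability cannot be necessary in the literal sense, because read-once DNF is not noise stable. It becomes necessary after a mild enlargement of the class. For a class $\mathcal C$, let $\mathcal C^+\supseteq\mathcal C$ consist of the functions

$$g(\mathrm{Maj}_1,\dots,\mathrm{Maj}_n)\vee \mathrm{Thr},\qquad g\in\mathcal C.$$

Here each $\mathrm{Maj}_i$ is the majority of an odd number of variables, $\mathrm{Thr}$ compares a sum of variables with a threshold, and the sets of variables are disjoint.

Call the greedy rule *competitive* on a class if for every $\epsilon>0$ there is $K$ with the following property. For every target in the class and every $T^*$ with $s\ge2$ leaves, the tree grown with exact purity gains under the uniform distribution has a pruning with at most $s^K$ leaves and error at most $\mathrm{err}(T^*)+\epsilon$.

**Theorem 3** *Let $\mathcal C$ be a class of unate boolean functions closed under restrictions. The greedy rule is competitive on $\mathcal C^+$ if and only if $\mathcal C$ is noise stable. The same holds if "at most $s^K$ leaves" is replaced by "height at most $K$ times that of $T^*$".*

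**Theorem 4** *Fix $\epsilon>0$. For every small enough $\delta$ there are a monotone boolean target $f$ with $\mathrm{NS}_\delta(f)\le\epsilon$ and a tree $T^*$ of some height $H$ such that the following holds. Every pruning of the exact greedy tree with error at most $\mathrm{err}(T^*)+\frac16$ has more than $2^{KH}$ leaves, where $K=2^{\epsilon/(5\delta)}$.*

Thus for small fixed $\epsilon$ the best constant is $K=2^{\Theta(1/\delta)}$. Fig. 1 compares these bounds with earlier ones.

| Work | Target | Attributes | Competing tree with $s$ leaves | Size of greedy tree |
|---|---|---|---|---|
| [12] | LTF, read-once DNF | uniform bits | exact | $s$ |
| [2], [3] | unate | uniform bits | exact | $s^{O(\sqrt{\log s})}$ |
| [3] | unate | uniform bits | any | $s^{\tilde\Theta(\log s)}$ |
| [3] | unate | independent reals | depth $O(\log s)$ | $s^{\tilde O(\log s)}$ |
| This paper | unate, noise stable | uniform bits, independent reals | any | $s^{O(1)}$ |

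**Fig. 1.** Size needed to match the error of the competing tree up to a fixed $\epsilon$. In the first row $\epsilon=0$.

### 1.1 Previous Work

Kearns and Mansour ([14]) analyzed impurity-based algorithms as boosters under a weak hypothesis assumption, and [5] extends this to corrupted examples. Lee ([17]) proposed an approximate form of the conjecture of [12], which [2] also refutes. Brutzkus, Daniely and Malach ([8]) proved optimality at every size for conjunctions and for read-once DNF with two terms. Soltani Moakhar *et al.* ([25]) gave bounds for splitting by influence under product distributions, which are quasi-polynomial for balanced trees. The greedy query strategy of [4] loses a factor proportional to the total influence, which is already of order $\sqrt n$ for majority.

The upper bounds in [2], [3] and [25] rest on the OSSS inequality ([19]). It provides a variable of influence about $1/H$, and hence of purity gain about $1/H^2$. Our Lemma 1 provides a variable of influence about $1/\sqrt H$ when the target is noise stable. We then sum purity gains as in [14] and [3]. Our lower bounds distract the algorithm with a threshold function, an idea taken from [2] and [3].

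For the complete tree, Lemma 1 is the theorem of Benjamini, Kalai and Schramm ([1]), in the quantitative form of Keller and Kindler ([15]) up to constants. A Gaussian version of that theorem is in [16]. To our knowledge the form weighted by a tree is new. Its proof combines three known devices:

- random restrictions that move Fourier weight to the first level ([26], [10]);
- a bound on the correlation of a tree with a linear function ([20], [24]);
- interpolation between $L^1$ and $L^2$ norms of orthogonal pieces ([11], [23]).

### 1.2 Structure of the Paper

Section 2 fixes notation, and Section 3 proves the main inequality. Section 4 applies it to exact purity gains and Section 5 to estimated ones, which proves Theorem 1. Section 6 proves Theorem 2, and Section 7 proves Theorems 3 and 4. Section 8 lists open problems. The remaining proofs are in the appendices.

## 2 Background

A function is *unate* if in each variable it is either everywhere nondecreasing or everywhere nonincreasing. Boolean functions take the values 0 and 1. The *size* of a tree is its number of leaves. A *pruning* replaces some subtrees by leaves, with arbitrary labels.

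We identify a node $v$ with the set of inputs that reach it. A subscript $v$ denotes conditioning on this set, and $p_v=\mathbb E_v\eta$. The attributes remain independent under this conditioning. Let $H(T)$ be the entropy, in bits, of the leaf of $T$ that a random input reaches. It is at most the binary logarithm of the size, and at most the average depth.

An *impurity function* is a function $\phi$ on $[0,1]$ such that $0\le\phi(u)\le2\sqrt{u(1-u)}$ and $\phi(u)+2u^2$ is concave. The Gini index $4u(1-u)$, the binary entropy and the index $2\sqrt{u(1-u)}$ of [14] all qualify. Suppose the split $x_i\le t$ divides $v$ into sons $v_0,v_1$ of conditional probabilities $\mu,1-\mu$. Its *purity gain* satisfies

$$\mathrm{PG}=\phi(p_v)-\mu\phi(p_{v_0})-(1-\mu)\phi(p_{v_1})\ \ge\ \frac{2\,\mathrm{Cov}_v(\eta,\mathbf 1[x_i>t])^2}{\mu(1-\mu)},\tag{2}$$

by Jensen's inequality for $\phi(u)+2u^2$. We write $\mathrm{PG}^*(v)$ for the supremum over all splits at $v$. We write $\mathrm{PG}(v)$ for the gain of the split actually made, which is 0 at a leaf.

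Fig. 2 shows the algorithm. As in [12], **DTExactPG** denotes the version that uses true probabilities instead of sample frequencies. Ties are broken arbitrarily.

```
DTApproxPG(v, d)
  if d = 0, or the examples at v have one label or cannot be split then
      make v a leaf, labelled by the majority of its examples
  else
      split v into v0, v1 by a split of largest empirical purity gain
      run DTApproxPG(v0, d-1) and DTApproxPG(v1, d-1)
```

**Fig. 2.** An impurity-based algorithm with depth bound $d$.

We use standard facts from [18]. The *influence* of $x_i$ is $I_f(i)=\mathbb E|f(x)-f(x^{\oplus i})|$, where $x^{\oplus i}$ is $x$ with bit $i$ flipped. For unate $f$ it equals $2|\hat f(i)|$. The noise operator $U_r$ multiplies $\hat f(S)$ by $r^{|S|}$, and $U_{1-2\delta}f(x)=\mathbb E[f(x')\mid x]$. For boolean $f$,

$$\mathrm{NS}_\delta(f)=2\sum_S\big(1-(1-2\delta)^{|S|}\big)\hat f(S)^2\ \le\ \delta\sum_i I_f(i).\tag{3}$$

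In Gaussian space $U_r$ multiplies the Hermite terms of degree $k$ by $r^k$. In both spaces the hypercontractive inequality gives

$$\|U_\sigma b\|_{1+1/\sigma}\le\|b\|_{1+\sigma}\qquad(0<\sigma<1).\tag{4}$$

Peres's theorem ([21]) states that $\mathrm{NS}_\delta(f)\le C_0\sqrt\delta$ for every LTF $f$, with an absolute constant $C_0$.

## 3 Decision Trees, Influences and Noise

In this section and the next, $x$ is uniform on $\{-1,1\}^n$. The first lemma says that a tree learns little about the stable part of $f$ unless the variables it tests carry a noticeable sum of squared influences.

**Lemma 1** *Let $f,g:\{-1,1\}^n\to[0,1]$, with $g$ constant on each leaf of a tree $T$. Let $q_i$ be the probability that $T$ tests $x_i$, and let $W=\sum_i q_iI_f(i)^2$. Then*

$$|\mathrm{Cov}(g,U_{1-2\delta}f)|\le W^{\delta/4}.$$

The proof uses the following consequence of (4), proved in Appendix A.1.

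**Lemma 2** *Let $0<\sigma<1$ and $\theta=\frac{1-\sigma}{1+\sigma}$. Let $b_i,Q_i$ be functions on the cube or on Gaussian space, with $0\le Q_i\le1$ and $\sum_i\|b_i\|_2^2\le1$. Then*

$$\sum_i\mathbb E\big[Q_i\,(U_\sigma b_i)^2\big]\le\Big(\sum_i\mathbb E[Q_i]\,\|b_i\|_1^2\Big)^\theta.$$

**Proof (Lemma 1)** Put $\Psi(r)=\mathrm{Cov}(g,U_rf)=\sum_{S\ne\emptyset}r^{|S|}\hat g(S)\hat f(S)$. We bound $\Psi'(\sigma^2)$ for $0<\sigma<1$ and integrate.

*Step 1: passing to the first level.* Let $J$ contain each index independently with probability $\sigma$. For $i\notin J$ define the functions $f_i(x_J)=\mathbb E[x_if\mid x_J]$ and $g_i(x_J)=\mathbb E[x_ig\mid x_J]$. For fixed $J$,

$$\mathbb E[g_i\,U_\sigma f_i]=\sum_{S:\,S\setminus J=\{i\}}\sigma^{|S|-1}\hat g(S)\hat f(S).$$

Since $\Pr[|S\setminus J|=1]=|S|(1-\sigma)\sigma^{|S|-1}$, we get

$$(1-\sigma)\Psi'(\sigma^2)=\mathbb E_J\sum_{i\notin J}\mathbb E[g_i\,U_\sigma f_i].\tag{5}$$

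*Step 2: using the tree.* Fix $J$ and condition on $x_J$. For $i\notin J$, let $\bar x_i$ be the conditional mean of $x_i$ given the leaf of $T$, and let $Q_i(x_J)=\mathbb E[\bar x_i^2\mid x_J]$. The variables are independent given the leaf, so $\mathbb E[\bar x_i\bar x_j\mid x_J]=\mathbb E[x_ix_j\mid x_J]=0$ for $i\ne j$. Hence, for any numbers $c_i$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{i\notin J}c_ig_i\Big|=\Big|\mathbb E\Big[\big(g-\tfrac12\big)\sum_{i\notin J}c_i\bar x_i\ \Big|\ x_J\Big]\Big|\le\frac12\Big(\sum_{i\notin J}c_i^2Q_i\Big)^{1/2}.\tag{6}$$

Now $\bar x_i^2$ is the indicator that $T$ tests $x_i$, so $\mathbb EQ_i=q_i$. The functions $b_i=2f_i$ satisfy $\|b_i\|_1\le I_f(i)$ and $\sum_i\|b_i\|_2^2\le4\,\mathrm{Var}f\le1$. Take $c_i=U_\sigma f_i(x_J)$ in (6) and average over $x_J$. Jensen's inequality, Lemma 2 and (5) give

$$|\Psi'(\sigma^2)|\le\frac{W^{\theta/2}}{4(1-\sigma)}.\tag{7}$$

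*Step 3: integration.* If $W=0$, then (7) gives $\Psi=0$. Otherwise write $W^{\delta/4}=e^{-y}$. If $y<\frac12$, the claim follows from $|\Psi|\le\frac14$. If $y\ge\frac12$, use $\theta\ge\frac{1-\sigma}2$ and $\sqrt{1-2\delta}\le1-\delta$, and substitute $u=1-\sigma$:

$$|\Psi(1-2\delta)|\le\int_0^{1-\delta}2\sigma|\Psi'(\sigma^2)|\,d\sigma\le\frac12\int_\delta^\infty e^{-yu/\delta}\,\frac{du}u\le\frac{e^{-y}}{2y}\le e^{-y}.\qquad\square$$

We will apply Lemma 1 at the nodes of the greedy tree. A restriction of a stable function need not be stable, but it is stable on average, even when a tree chooses it adaptively.

**Lemma 3** *Let $v$ be the leaf that a random input reaches in an arbitrary tree. For every $f$ with values in $[0,1]$, $\ \mathbb E\,\mathrm{NS}_\delta(f_v)\le2\,\mathrm{NS}_\delta(f)$.*

**Proof** See Appendix A.2.

## 4 Near-Optimality of Exact Purity Gain

Fix $\eta$, $f$ and $T^*$ as in Theorem 1, and let $g$ be the function that $T^*$ computes. For a node $v$, let $H_v$ be the entropy of the leaf of $T^*$ conditioned on $v$, and let $\alpha_v=\mathbb E_v(\eta-f)^2$.

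**Lemma 4** *Put $R_v=3\sqrt{H_v\,\mathrm{PG}^*(v)}+2\sqrt{\alpha_v}$. Then $\mathrm{Cov}_v(f,g)\le\frac12\mathrm{NS}_\delta(f_v)+R_v^{\delta/2}$.*

**Proof** Work inside the subcube $v$, and delete from $T^*$ the tests whose outcome is already determined. A leaf of depth $k$ then has probability $2^{-k}$, so the test probabilities satisfy $\sum_iq_i=H_v$.

By (2), $4\hat\eta_v(i)^2\le2\,\mathrm{PG}^*(v)$. Since $f_v$ is unate, $I_{f_v}(i)\le2|\hat\eta_v(i)|+2|\hat f_v(i)-\hat\eta_v(i)|$. The triangle inequality and Bessel's inequality give

$$\Big(\sum_iq_iI_{f_v}(i)^2\Big)^{1/2}\le\sqrt{2H_v\mathrm{PG}^*(v)}+2\sqrt{\alpha_v}\le R_v.$$

Lemma 1 now bounds $\mathrm{Cov}_v(U_{1-2\delta}f_v,g)$ by $R_v^{\delta/2}$. The difference $f_v-U_{1-2\delta}f_v$ has mean 0 and $L^1$ norm at most $\mathrm{NS}_\delta(f_v)$. As $|g-\frac12|=\frac12$, its covariance with $g$ is at most $\frac12\mathrm{NS}_\delta(f_v)$. $\square$

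For a tree of depth at most $d$, let $\Pi_j$ be the partition obtained by cutting it at depth $j$. Averages over $v\in\Pi_j$ are weighted by $\Pr[v]$. Call the tree *nearly greedy* if both of the following hold:

1. $\mathbb E_{v\in\Pi_j}[\mathrm{PG}^*(v)-\mathrm{PG}(v)]\le1/d$ for every $0\le j<d$.
2. Its error exceeds that of the best labelling of its leaves by at most $1/(36d^2)$.

The tree that **DTExactPG** grows to depth $d$ is nearly greedy.

**Lemma 5** *Every nearly greedy tree satisfies (1).*

**Proof** The gains telescope, so $\sum_{j<d}\mathbb E_{v\in\Pi_j}\mathrm{PG}(v)\le\phi(\mathbb E\eta)\le1$. By condition 1, some $j<d$ has $\mathbb E_{v\in\Pi_j}\mathrm{PG}^*(v)\le2/d$. All averages over $v$ below refer to this $\Pi_j$.

Put $\bar g=\mathbb E_vg$. The error of $T^*$ on $v$ is

$$\mathrm{err}_v(T^*)=p_v(1-\bar g)+(1-p_v)\bar g-2\,\mathrm{Cov}_v(\eta,g)\ \ge\ \min(p_v,1-p_v)-2\,\mathrm{Cov}_v(\eta,g).$$

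Also $\mathrm{Cov}_v(\eta-f,g)\le\frac12\sqrt{\alpha_v}$. By Lemma 4,

$$\min(p_v,1-p_v)\le\mathrm{err}_v(T^*)+\sqrt{\alpha_v}+\mathrm{NS}_\delta(f_v)+2R_v^{\delta/2}.\tag{8}$$

Let $\rho=H/d+\alpha$. We may assume $\rho<1$, since otherwise (1) is trivial. Conditioning does not increase entropy on average, so $\mathbb EH_v\le H$. Applying Cauchy–Schwarz to each term and then to the sum,

$$\mathbb ER_v\le\sqrt{18H/d}+2\sqrt\alpha\le\sqrt{22\rho}.$$

Average (8), using Lemma 3 and Jensen's inequality. The best labelling of $\Pi_j$ has error at most

$$\mathrm{err}(T^*)+\sqrt\alpha+2\,\mathrm{NS}_\delta(f)+2(22\rho)^{\delta/4}.$$

The best labelling of the finer partition $\Pi_d$ is at least as good. Finally, $\sqrt\alpha$ and $1/d^2$ are at most $\rho^{\delta/4}$, and $1+2\cdot22^{1/8}+\frac1{36}<4$. $\square$

## 5 Near-Optimality of Approximate Purity Gain

The algorithm need not find the best split at every node. By Lemma 5, it is enough that little gain is lost on average at each level. The next lemma holds for any distribution of examples on $\mathbb R^n\times\{0,1\}$.

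**Lemma 6** *Given at least $C\,2^dd^6\ln\frac{2n}\beta$ examples, the tree that **DTApproxPG** grows to depth $d$ is nearly greedy with probability at least $1-\beta$.*

**Proof** See Appendix B.

**Proof (Theorem 1)** Combine Lemmata 5 and 6. $\square$

## 6 Real-Valued Attributes

Independent real attributes can be written as $x=X(z)$, where $z$ is standard Gaussian and each $x_i$ is a nondecreasing function of $z_i$. Let $z'$ be a standard Gaussian vector whose coordinates have correlation $1-2\delta$ with those of $z$, independently across coordinates. Define

$$\mathrm{GNS}_\delta(f)=\mathbb E\,|f(X(z))-f(X(z'))|.$$

Like the splitting rule itself, this quantity is unchanged by increasing transformations of the attributes. If $f\circ X$ is $L$-Lipschitz, the Hermite expansion gives $\mathrm{GNS}_\delta(f)\le2L\sqrt\delta$.

A node $v$ is a box in the $z$ coordinates. Let $\tau_v$ be the coordinatewise increasing map that carries the standard Gaussian measure to its conditioning on this box. The attributes at $v$ are then represented by $X\circ\tau_v$, and this defines $\mathrm{GNS}_\delta(f_v)$. The following two lemmata are proved in Appendices C.1 and C.2.

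**Lemma 7** *Lemma 3 holds for independent real attributes, with $\mathrm{GNS}$ in place of $\mathrm{NS}$.*

**Lemma 8** *Lemma 4 holds for independent real attributes, with $\mathrm{GNS}$ in place of $\mathrm{NS}$.*

**Proof (Theorem 2)** The proof of Lemma 5 uses the cube only through Lemmata 3 and 4. Replace them by Lemmata 7 and 8, and apply Lemma 6. $\square$

## 7 Necessity of Noise Stability

We return to uniform bits and noise-free boolean targets. The first lemma shows that a function with small influences can be hidden from the algorithm. The second finds small influences inside any noise-sensitive unate function. They are proved in Appendices D.1 and D.2.

**Lemma 9** *For every $0<a\le\frac14$ there are $c>0$ and $B_0$ with the following property. Let $g$ be a unate boolean function that takes each value with probability at least $a$. Suppose all its influences are at most $B^{-1/2}$, where $B\ge B_0$. Then there is a function $\mathrm{Thr}$ of new variables, with $\Pr[\mathrm{Thr}=1]\le a/8$, such that for the target $g\vee\mathrm{Thr}$, every pruning of the tree of **DTExactPG** with at most $2^{cB}$ leaves has error at least $0.9a$.*

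If $g$ has $N$ variables, the complete tree for $g$ has height $N$ and size $2^N$, and its error on this target is at most $a/8$. This tree will be $T^*$.

**Lemma 10** *Let $g$ be unate and boolean, with $\mathrm{NS}_\delta(g)\ge4a>0$. Then some restriction $g'$ of $g$ takes each value with probability at least $a$ and satisfies $\sum_iI_{g'}(i)^2\le1/(4a\ln\frac1{2\delta})$.*

**Proof (Theorem 3)** Suppose $\mathcal C$ is noise stable, and let $f\in\mathcal C^+$ come from $g\in\mathcal C$. Then $f$ is unate. The majorities are independent uniform bits. Noise flips them independently and symmetrically, with probabilities $\delta_i\le C_0\sqrt\delta$. The value of $g$ then changes with probability

$$2\sum_S\Big(1-\prod_{i\in S}(1-2\delta_i)\Big)\hat g(S)^2,$$

which is nondecreasing in each $\delta_i\in[0,\frac12]$. So $\mathrm{NS}_\delta(f)\le\mathrm{NS}_{C_0\sqrt\delta}(g)+C_0\sqrt\delta$ for small $\delta$, and $\mathcal C^+$ is noise stable. Lemma 5 with $\alpha=0$ gives both forms of competitiveness.

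Suppose $\mathcal C$ is not noise stable. By Lemma 10 there is $a>0$ such that $\mathcal C$ contains functions $g$ that take each value with probability at least $a$ and have $W=\sum_iI_g(i)^2$ arbitrarily small. Here $W>0$, because $g$ is not constant.

Take such a $g$, on $n$ variables, and a number $B\ge\max(B_0,2n/W)$. Replace $x_i$ by the majority of $k_i$ new variables, where $k_i$ is the least odd positive integer with $k_i\ge BI_g(i)^2$. Each variable of this majority has influence at most $k_i^{-1/2}$ on it, and so at most $B^{-1/2}$ on the composed function. The number of new variables is $N\le BW+2n\le2BW$.

Lemma 9 now gives a target in $\mathcal C^+$ on which every pruning with error at most $\mathrm{err}(T^*)+a/2$ has more than $2^{cB}\ge(2^N)^{c/(2W)}$ leaves. Its height therefore exceeds $cN/(2W)$. Since $c$ depends only on $a$ and $W$ is arbitrarily small, no $K$ works for $\epsilon=a/2$. $\square$

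**Proof (Theorem 4)** Put $\ell=\lfloor\epsilon/(4\delta)\rfloor$. Let $g$ be the monotone read-once DNF with $2^\ell$ terms of length $\ell$. It has $H=\ell2^\ell$ variables, takes each value with probability at least $\frac14$, and has all influences at most $2^{1-\ell}$. Apply Lemma 9 with $a=\frac14$ and $B=4^{\ell-1}$, and let $f=g\vee\mathrm{Thr}$.

By (3) and Peres's theorem, $\mathrm{NS}_\delta(f)\le2\ell\delta+C_0\sqrt\delta\le\epsilon$ for small $\delta$. A pruning with at most $2^{cB}$ leaves has error at least $0.225>\frac1{32}+\frac16$. Finally, $cB/H=c2^\ell/(4\ell)\ge2^{\epsilon/(5\delta)}$ for small $\delta$. $\square$

## 8 Directions for Future Research

1. **Better constants for specific classes.** Our constant $K$ is very large, and Theorem 4 shows that noise stability alone cannot make it small. Is it polynomial in $1/\epsilon$ for unate polynomial threshold functions of fixed degree?
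2. **Dependent attributes.** Step 2 of Lemma 1 uses independence inside every leaf. We do not know how much dependence it can tolerate.
3. **Fully grown trees.** Theorem 1 stops the tree slightly before the examples run out. It would be useful to know how much error the remaining levels can add.

## A Proofs of Lemmata from Section 3

### A.1 Proof of Lemma 2

We have $1+1/\sigma=\frac2{1-\theta}$ and $\frac1{1+\sigma}=\theta+\frac{1-\theta}2$. Apply Hölder's inequality together with $Q_i^{1/\theta}\le Q_i$, then (4), and then interpolation of norms:

$$\mathbb E[Q_i(U_\sigma b_i)^2]\le(\mathbb EQ_i)^\theta\|U_\sigma b_i\|_{1+1/\sigma}^2\le(\mathbb EQ_i)^\theta\|b_i\|_{1+\sigma}^2\le\big(\mathbb E[Q_i]\,\|b_i\|_1^2\big)^\theta\big(\|b_i\|_2^2\big)^{1-\theta}.$$

Sum over $i$, apply Hölder's inequality to the sum, and use $\sum_i\|b_i\|_2^2\le1$. $\square$

### A.2 Proof of Lemma 3

Draw a uniform point $z$ and let $v$ be its leaf. Choose $\delta'<\frac12$ with $(1-2\delta')^2=1-2\delta$. Produce $x,x',x''$ from $z$ independently, each by flipping every variable that is free in $v$ with probability $\delta'$. In $x''$, also flip every variable fixed by $v$ with probability $\delta$.

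Given $v$, the pair $(x,x')$ is a $\delta$-noisy pair in the subcube $v$. The point $x$ is uniform on the whole cube and determines $v$. Given $x$, each bit of $x''$ differs from that of $x$ independently with probability $\delta$. The same holds with $x'$ in place of $x$. Therefore

$$\mathbb E\,\mathrm{NS}_\delta(f_v)=\mathbb E|f(x)-f(x')|\le\mathbb E|f(x)-f(x'')|+\mathbb E|f(x')-f(x'')|=2\,\mathrm{NS}_\delta(f).\qquad\square$$

## B Proof of Lemma 6

Let $m$ be the number of examples, and let $P$ and $\hat P$ be the true and empirical measures. Consider the events "$x\in v$ and the label is $y$", where $v$ is defined by at most $d$ threshold conditions. They cut out at most $S=2(6nm)^d$ subsets of any $2m$ points. Put

$$\lambda=2\sqrt{\frac{\ln S+\ln(8/\beta)}m}.$$

By the relative deviation inequalities of Vapnik and Chervonenkis ([6], Theorem 5.1), with probability at least $1-\beta$ all these events satisfy $P-\hat P\le\lambda\sqrt P$ and $\hat P-P\le\lambda\sqrt{\hat P}$. We assume that this happens. Then $|\sqrt P-\sqrt{\hat P}|\le\lambda$.

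Let $\Pi$ be any partition into at most $2^d$ such sets $v$. Write $a_v,b_v$ for the probabilities of reaching $v$ with label 1 and with label 0. By Cauchy–Schwarz,

$$\sum_{v\in\Pi}\big(|a_v-\hat a_v|+|b_v-\hat b_v|\big)\le\lambda\sum_{v\in\Pi}\Big(\sqrt{a_v}+\sqrt{\hat a_v}+\sqrt{b_v}+\sqrt{\hat b_v}\Big)\le2\lambda\sqrt{2^{d+1}}=:D.$$

If $C$ is large enough, the assumed sample size gives $D\le1/(36d^2)$. A wrong majority label at a leaf $v$ costs at most $|a_v-\hat a_v|+|b_v-\hat b_v|$. This proves condition 2.

Put $\Lambda(a,b)=(a+b)\phi\big(\frac a{a+b}\big)$, with $\Lambda(0,0)=0$. This function is concave and satisfies $0\le\Lambda(a,b)\le2\sqrt{ab}$. It is therefore nondecreasing and subadditive in each argument, and

$$|\Lambda(a,b)-\Lambda(\hat a,\hat b)|\le2\sqrt{|a-\hat a|\,b}+2\sqrt{\hat a\,|b-\hat b|}.$$

By Cauchy–Schwarz, the total impurity $\sum_{v\in\Pi}\Lambda(a_v,b_v)$ differs from its empirical value by at most $2\sqrt{2D}\le3\sqrt D$.

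The partition $\Pi_{j+1}$ minimizes the empirical total impurity among all partitions obtained by splitting each set of $\Pi_j$ at most once. This includes the nodes where the algorithm stops early, since no split there has positive empirical gain. So the true total impurity of $\Pi_{j+1}$ is within $6\sqrt D\le1/d$ of the infimum over these partitions. This is condition 1. $\square$

## C Proofs of Lemmata from Section 6

We regard all functions as functions of the Gaussian vector. Let $\Phi$ be the standard normal distribution function.

### C.1 Proof of Lemma 7

First we check that each coordinate of $\tau_v$ has derivative at most 1. It has the form $\tau(z)=\Phi^{-1}(A+\mu\Phi(z))$, with $\mu>0$ and $0\le A\le1-\mu$. The function $\psi=\Phi'\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$, so $\psi(A+\mu u)\ge\mu\psi(u)$. With $u=\Phi(z)$, this gives $\tau'(z)=\mu\psi(u)/\psi(A+\mu u)\le1$.

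Since $|a-b|=\int_0^1|\mathbf 1[a>u]-\mathbf 1[b>u]|\,du$ for $a,b\in[0,1]$, it suffices to treat boolean $f$. Write $1-2\delta=e^{-t}$, and let $f^{=k}$ be the Hermite part of degree $k$. Then

$$\mathrm{GNS}_\delta(f)=2\sum_k(1-e^{-tk})\|f^{=k}\|_2^2.$$

For $F$ in the Gaussian Sobolev space, $\mathbb E|\nabla F|^2=\sum_kk\|F^{=k}\|_2^2$. Minimizing degree by degree,

$$\mathcal K(f):=\inf_F\Big(\|f-F\|_2^2+t\,\mathbb E|\nabla F|^2\Big)=\sum_k\frac{tk}{1+tk}\|f^{=k}\|_2^2,$$

and polynomials approach the infimum. As $\frac u{1+u}\le1-e^{-u}\le\frac{2u}{1+u}$ for $u\ge0$, we have $2\mathcal K\le\mathrm{GNS}_\delta\le4\mathcal K$.

For a polynomial $F$, use $F\circ\tau_v$ in the infimum that defines $\mathcal K(f_v)$. The derivative bound gives $\mathcal K(f_v)\le\mathbb E_v(f-F)^2+t\,\mathbb E_v|\nabla F|^2$. Averaging over $v$ and taking the infimum over $F$, we get $\mathbb E\,\mathcal K(f_v)\le\mathcal K(f)$. Hence $\mathbb E\,\mathrm{GNS}_\delta(f_v)\le4\mathcal K(f)\le2\,\mathrm{GNS}_\delta(f)$. $\square$

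### C.2 Proof of Lemma 8

After composing with $\tau_v$, we may assume that $v$ is the whole space and drop the subscript $v$ from expectations.

*Purity gain bounds the first level.* Let $\Gamma(u)=\mathrm{Cov}(\eta,\mathbf 1[\Phi(z_i)>u])$. If $u$ is a value of the distribution function of $x_i$, then (2) gives

$$|\Gamma(u)|\le\sqrt{\mathrm{PG}^*(v)\,u(1-u)/2}.$$

By continuity this holds on the closure of the set of such values. The remaining $u$ lie in intervals on which $x_i$ is constant. On each such interval $\Gamma$ is affine and the right side is concave, so the bound holds for all $u$.

The square $[-t,t]^2$ contains the disc of radius $t$, which gives $4\Phi(t)(1-\Phi(t))\le e^{-t^2/2}$. Since $\mathbb E[z_i\eta]=\int\Gamma(\Phi(t))\,dt$, we obtain

$$\big(2\,\mathbb E[z_i\eta]\big)^2\le2\pi\,\mathrm{PG}^*(v).\tag{9}$$

*Step 1 of Lemma 1.* Write $z=\sqrt\sigma\,\xi+\sqrt{1-\sigma}\,\zeta$, with $\xi,\zeta$ independent standard Gaussian vectors. Put $f_i(\xi)=\mathbb E[\zeta_if\mid\xi]$ and $g_i(\xi)=\mathbb E[\zeta_ig\mid\xi]$. For a normalized Hermite polynomial $h_\kappa$, integration by parts gives

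$$\mathbb E[\zeta_ih_\kappa(z)\mid\xi]=\sqrt{(1-\sigma)\kappa_i}\;\sigma^{(|\kappa|-1)/2}\,h_{\kappa-e_i}(\xi).$$

So $\Psi(r)=\mathrm{Cov}(g,U_rf)$ satisfies $(1-\sigma)\Psi'(\sigma^2)=\sum_i\mathbb E[g_i\,U_\sigma f_i]$. This replaces (5).

*Step 2 of Lemma 1.* Given $\xi$, the leaves of $T^*$ are boxes in $\zeta$. Let $\bar\zeta$ be the mean of $\zeta$ given $\xi$ and the leaf, and let $Q_i(\xi)=\mathbb E[\bar\zeta_i^2\mid\xi]\in[0,1]$. Inequality (6) holds with the same proof.

If the leaf has probability $P$ given $\xi$, Jensen's inequality gives $e^{\langle w,\bar\zeta\rangle}\le e^{|w|^2/2}/P$ for every vector $w$. Taking $w=\bar\zeta$ shows that $|\bar\zeta|^2\le2\ln(1/P)$. Hence $\sum_i\mathbb EQ_i\le(2\ln2)H_v$.

Let $b_i=2f_i$. By Bessel's inequality, $\sum_i\|b_i\|_2^2\le4\,\mathrm{Var}f\le1$. Since $f$ is unate, $b_i$ does not change sign, so $\|b_i\|_1=2|\mathbb E[\zeta_if]|\le2|\mathbb E[z_if]|$. Write $f=\eta+(f-\eta)$, and use (9) for the first part and Bessel's inequality for the second:

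$$\Big(\sum_i\mathbb E[Q_i]\,\|b_i\|_1^2\Big)^{1/2}\le\sqrt{(4\pi\ln2)\,H_v\,\mathrm{PG}^*(v)}+2\sqrt{\alpha_v}\le R_v.$$

Lemma 2 now gives (7) with $W=R_v^2$, for every $\sigma$. Step 3 of Lemma 1 gives $\mathrm{Cov}(g,U_{1-2\delta}f)\le R_v^{\delta/2}$. As in Lemma 4, the covariance of $g$ with $f-U_{1-2\delta}f$ is at most $\frac12\mathrm{GNS}_\delta(f)$. $\square$

## D Proofs of Lemmata from Section 7

### D.1 Proof of Lemma 9

Put $\gamma=a/8$ and $b=\gamma^{-1/2}$. Let $\mathrm{Thr}=\mathbf 1[w_1+\dots+w_M>b\sqrt M]$, with $M$ chosen below. By Chebyshev's inequality, $\Pr[\mathrm{Thr}=1]\le\gamma$.

Let $k=\lfloor M/2\rfloor$. Call a node *central* if its depth is less than $k$, only variables $w_j$ are tested above it, and their values have a sum of absolute value at most $b\sqrt M$.

At a central node, a free $w_j$ decides $\mathrm{Thr}$ exactly when the sum of the other free $w$'s takes one particular value. That value has the right parity and absolute value at most $2b\sqrt M+1$, and the sum has between $M/2$ and $M$ terms. By Stirling's formula, this has probability at least $\kappa/\sqrt M$ for large $M$, where $\kappa>0$ depends only on $a$. So $w_j$ has influence at least $a\kappa/\sqrt M$ on the restricted target. The variables of $g$ have influence at most $B^{-1/2}$.

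Choose $M=\lfloor a^2\kappa^2B/2\rfloor$, which makes the first bound strictly larger than the second. For a unate target, a variable of influence $I$ has gain

$$\phi(p_v)-\tfrac12\phi(p_v-I/2)-\tfrac12\phi(p_v+I/2),$$

and this is strictly increasing in $I$ (compare Lemma 11 of [12]). Hence the algorithm tests some $w_j$ at every central node.

Consider a pruning with at most $\gamma2^k$ leaves, and follow a random input as long as it stays at central nodes. This part of its path depends only on $w$. By Kolmogorov's maximal inequality, the sum of the tested variables leaves the central range with probability at most $k/(b^2M)\le\gamma$. The pruning has at most $\gamma2^k$ nodes at depth $k$, so the input reaches that depth with probability at most $\gamma$.

Thus, with probability at least $1-3\gamma$ over $w$, we have $\mathrm{Thr}=0$ and the input ends at a central leaf. For such $w$ the target equals $g$ and the prediction is a constant. The error is therefore at least $(1-3\gamma)a\ge0.9a$. Finally, $\gamma2^k\ge2^{cB}$ with $c=a^2\kappa^2/8$, once $B$ is large. $\square$

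### D.2 Proof of Lemma 10

Let $g_t$ be the random restriction that leaves each variable free with probability $t$ and otherwise fixes it uniformly. Put $W_t=\sum_iI_{g_t}(i)^2=4\sum_i\widehat{g_t}(i)^2$. Then

$$\mathbb E\,W_t=4\sum_{S\neq\emptyset}|S|\,t(1-t)^{|S|-1}\hat g(S)^2,\qquad\text{so}\qquad\int_0^1\mathbb E\,W_t\,\frac{dt}t=4\,\mathrm{Var}\,g\le1.$$

Hence some $t\in[2\delta,1]$ has $\mathbb E\,W_t\le1/\ln\frac1{2\delta}$. For this $t$, (3) gives

$$\mathbb E\,\mathrm{Var}\,g_t=\sum_S\big(1-(1-t)^{|S|}\big)\hat g(S)^2\ \ge\ \tfrac12\mathrm{NS}_\delta(g)\ \ge\ 2a.$$

A variance here is at most $\frac14$, so $\mathrm{Var}\,g_t\ge a$ with probability at least $4a$. One of these restrictions has $W_t\le1/(4a\ln\frac1{2\delta})$. A boolean function of variance at least $a$ takes each value with probability at least $a$. $\square$
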